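\documentclass[preprint]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{definition}{Definition}
\newproof{prf}{Proof}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\Ppoly}{\mathbf{P}/\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{On the size of efficient sample compression schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Schapire (1990) and Freund (1995) proved a converse of Occam's razor that applies to continuous alphabets: an efficient learner can be used to compress any $m$ examples, efficiently, to $O(\log m)$ of them. Moran and Yehudayoff (2016) removed the dependence on $m$, but their scheme need not be efficient. We show that the two properties cannot in general be combined. For every $d$ we construct a class of VC dimension $d$, learnable in polynomial time with expected error at most $d/(m+1)$, for which every compression scheme with efficient reconstruction has size at least $(1-o(1))\,d\log_2 m$ unless $\NP\subseteq\Ppoly$. The leading constant is optimal. So is the assumption: if $\NP\subseteq\Ppoly$, then every efficiently learnable class has a scheme of bounded size computed by polynomial-size circuits. The lower bound follows from a trade-off between accuracy and storage that holds for arbitrary encodings of the hypothesis. This trade-off also shows that the factor $\log(1/\epsilon)$ by which boosting lengthens a hypothesis is necessary.
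\end{abstract}

\begin{keyword}
Occam algorithms \sep sample compression \sep polynomial learnability \sep boosting
\MSC[2020] 68Q32 \sep 68Q17
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Blumer et al.\ \cite{behw87,behw89} proved that an efficient method for finding simple consistent hypotheses, an Occam algorithm, is an efficient learner. They asked whether learning in turn requires such a method. Board and Pitt \cite{bp} showed that it does for properly learnable classes closed under exception lists. Keinath-Esmail \cite{ke} revisited their theorem for continuous alphabets, with the aim of making the complexity of the output independent of the confidence parameter $\delta$. We study its dependence on the remaining statistical parameter, the accuracy $\epsilon$, or equivalently the sample size $m$. How much simplicity does efficient learnability guarantee?

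Over a continuous alphabet, even a threshold can take arbitrarily many bits to write down. Littlestone and Warmuth \cite{lw} proposed measuring a hypothesis by the number of training examples needed to rebuild it. For this measure, boosting \cite{schapire,freund} gives a converse of Occam's razor with no closure assumption. If a deterministic polynomial-time learner reaches a small constant error from $m_0$ examples, then a majority vote of $O(\log m)$ of its hypotheses fits any sample of size $m$. The vote can be rebuilt in polynomial time from $O(m_0\log m)$ retained examples and a note of how to group them.

Littlestone and Warmuth asked whether the size of the compression can be bounded independently of $m$. Moran and Yehudayoff \cite{my} proved that it can for every class of finite VC dimension $d$, and Cai et al.\ \cite{cai} recently made the bound nearly quadratic in $d$. These results do not bound the running time. Hanneke, Kontorovich and Sadigurschi \cite{hks} made the scheme of \cite{my} efficient, given an efficient consistent learner whose hypotheses lie in a class of finite VC dimension. If ``efficient'' is weakened to ``computable'', then every learner can be replaced by one of this kind, by a theorem of Delle Rose et al.\ \cite{dkrs}. This leaves the polynomial-time version of the question: does every efficiently learnable class have an efficient compression scheme of bounded size?

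In this paper, we show that the answer is no, and that the size obtained from boosting cannot be improved. For each $d$ we construct a class $C_d$ of VC dimension $d$ that has a polynomial-time learner with expected error at most $d/(m+1)$. With unlimited computation, any sample of $C_d$ can be compressed to $d$ examples. Assuming $\NP\not\subseteq\Ppoly$, we prove that the smallest scheme with efficient reconstruction has size
\[
(1+o(1))\,d\log_2 m \qquad (m\to\infty),
\]
and size $\Theta(d\log(m/d))$ uniformly in $d$ once $m/d$ is large (Theorem \ref{thm:compression}). The compressor may take unlimited time and the reconstructed hypothesis may be arbitrary. Even with $m^{\alpha}$ free bits of side information, the allowance given to an Occam algorithm, a scheme must keep $(1-\alpha-o(1))\,d\log_2m$ examples.

The obstruction is not particular to storing examples verbatim. For the same classes and any encoding, the shortest hypothesis with which an efficient learner reaches error $\epsilon$ has length proportional to $\log_2(1/\epsilon)\pm3$ (Theorem \ref{thm:length}). We also show that our assumption is necessary: every efficiently learnable class has a bounded scheme computed by polynomial-size circuits if and only if $\NP\subseteq\Ppoly$ (Theorem \ref{thm:equivalence}).

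The closest lower bound that we know of is due to Alon et al.\ \cite{ahhm}. They exhibit a \emph{partial} concept class of VC dimension one that needs compression size $(\log m)^{1-o(1)}$, and Pabbaraju \cite{pabbaraju} transfers this to multiclass learning. Those bounds are information-theoretic, so by \cite{my} they have no counterpart for ordinary concept classes. Our method sharpens both as a by-product. Garg et al.\ \cite{garg} use one-way functions to show that efficient learners can need larger models than unrestricted ones at a fixed accuracy. Brown et al.\ \cite{brown} give tasks in which memorisation is necessary for statistical reasons, and Blanc et al.\ \cite{bkst} derive gaps in sample complexity from worst-case hardness. Our classes have no such gap: they are easy to learn from few examples, and only storing the result is costly.

We begin with definitions and standard lemmas. Next, we construct $C_d$ and give its learning and compression algorithms. We then prove the trade-off between accuracy and storage, first in an information-theoretic model and then for $C_d$. Finally, we derive the three theorems above.

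\subsection{A note on the model of computation}
\label{sec:model}

Blumer et al.\ \cite{behw89} allow real numbers to be charged either at unit cost or by their number of bits. We use the second convention. An algorithm may take time polynomial in the length of its input, while sample sizes must not depend on the precision of the examples. This is the sense in which linear programming learns halfspaces. The dimension of the domain and the size of the target, which appear as parameters in \cite{behw89,ke}, are held fixed and absorbed into the class.

Our learners are allowed to output hypotheses outside the target class. By \cite{hks}, a separation like ours requires this. Our lower bounds hold against polynomial-size circuits, and hence against polynomial-time algorithms.

\section{Notation and definitions}
\label{sec:definitions}

\subsection{Terminology}

The domain is $X=\{0,1\}^*$, which may be identified with the dyadic rationals in $(0,1)$ through $x\mapsto 0.x1$. A \emph{concept} is a subset of $X$, identified with its indicator function. An \emph{$m$-sample} of a concept $c$ is a sequence of $m$ labelled examples $(x,c(x))$. A hypothesis is \emph{consistent} with a sample if it agrees with every label. The \emph{error} of a hypothesis $h$ under a distribution $\mathcal D$ is $\mathcal D(h\triangle c)$. We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$.

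\subsection{Vapnik--Chervonenkis dimension}

A class $H$ \emph{shatters} a finite set if it induces every labelling of that set. Its \emph{VC dimension} is the supremum of the sizes of the sets it shatters. We use two known facts.

\begin{lem}[\cite{behw89}]
\label{lem:net}
There is a constant $c_0$ with the following property. Let $H$ have VC dimension $D$ and let $t\geq c_0(D+1)$. For every target and distribution, with positive probability over $t$ independent examples, every consistent $h\in H$ has error at most $1/3$.
\end{lem}

\begin{lem}[see \cite{my}]
\label{lem:dual}
For every $D$ there is a $q$ with the following property. If $H$ has VC dimension at most $D$ and $\mu$ is a finitely supported distribution on $H$, then there are $h_1,\dots,h_q$ in its support such that
\[
\Big|\frac1q\sum_{i=1}^q h_i(x)-\E_{h\sim\mu}h(x)\Big|\leq\frac18\qquad\text{for all }x\in X.
\]
\end{lem}

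\subsection{Learning algorithms and Occam algorithms}

In this subsection, a hypothesis is represented by a string, and its value at $x$ is computed from that string and $x$ by a fixed polynomial-time evaluator.

\begin{definition}[Efficient learnability]
A class $C$ is \emph{efficiently learnable} if there are a randomised polynomial-time algorithm $A$ and a sample size $m(\epsilon,\delta)$, polynomial in $1/\epsilon$ and $1/\delta$, with the following property. For every $c\in C$ and every distribution on $X$, given $m(\epsilon,\delta)$ independent examples, $A$ outputs a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$.
\end{definition}

\begin{definition}[Occam algorithm \cite{behw89}]
An \emph{Occam algorithm} for $C$ is a polynomial-time algorithm that maps each sample of a concept in $C$ to a consistent hypothesis, such that the set of its outputs on $m$-samples has VC dimension $O(m^\alpha)$ for some $\alpha<1$. A \emph{non-uniform} Occam algorithm is computed by polynomial-size circuits instead.
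\end{definition}

\subsection{Records and compression schemes}

The next definition covers both ways of storing a hypothesis, as examples and as bits.

\begin{definition}[Records]
A \emph{$(\kappa,b)$-record} of a sequence $S$ of labelled examples consists of a subsequence of at most $\kappa$ of them and a string of at most $b$ bits. A \emph{reconstruction map} $R$ assigns a hypothesis $R(r,\cdot)$ to each record $r$. A \emph{$(\kappa,b)$-learner} is a pair $(A,R)$, where $A$ maps every sequence of $m$ labelled examples, however labelled, to one of its $(\kappa,b)$-records. Its hypothesis is $R(A(S),\cdot)$. The two maps may share random bits.
\end{definition}

\begin{definition}[Compression scheme \cite{lw}]
A \emph{$(\kappa,b)$-compression scheme} for the $m$-samples of $C$ is a deterministic reconstruction map $R$ such that every $m$-sample of a concept in $C$ has a $(\kappa,b)$-record $r$ for which $R(r,\cdot)$ is consistent with the whole sample. Its \emph{size} is $\kappa+b$. It has \emph{efficient reconstruction} if $R$ is computed by circuits of size polynomial in the length of $(r,x)$. It is \emph{efficient} if, in addition, polynomial-size circuits compute $r$ from the sample.
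\end{definition}

\begin{lem}[\cite{lw}]
\label{lem:lw}
Let $1\leq\kappa\leq m/2$. A deterministic $(\kappa,b)$-learner that is consistent on all $m$-samples of $c$ has, under every distribution, expected error at most
\[
\frac{2}{m}\Big(\kappa\ln\frac{em}{\kappa}+b+2\Big).
\]
\end{lem}

\begin{prf}
There are at most $M=(em/\kappa)^\kappa2^{b+1}$ choices of retained positions and string. For each choice, the hypothesis is independent of the other examples. The error therefore exceeds $\epsilon$ with probability at most $\min\{1,Me^{-\epsilon m/2}\}$. Integrating over $\epsilon$ gives at most $2(\ln M+1)/m$. \qed
\end{prf}

\subsection{Commitments from worst-case hardness}

Read a string $z$ as an encoding of a pair $(\varphi_0,\varphi_1)$ of Boolean formulas. For a bit $\tau$, a string $w$ of length $|z|$ \emph{opens $z$ to $\tau$} if it encodes a satisfying assignment of $\varphi_\tau$. Let $\Pi_\tau$ be the set of strings that can be opened to $\tau$ and cannot be opened to $1-\tau$. The following lemma combines the promise problem of Even, Selman and Yacobi \cite{esy} with a standard minimax argument \cite{ly}. Negation gates are not counted in circuit size.

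\begin{lem}
\label{lem:hard}
Assume $\NP\not\subseteq\Ppoly$, and let $k$ be a constant. For infinitely many $N$ there are distributions $Z_0$ on $\Pi_0\cap\{0,1\}^N$ and $Z_1$ on $\Pi_1\cap\{0,1\}^N$ such that every circuit $D$ of size at most $N^k$ satisfies $|\E D(Z_1)-\E D(Z_0)|\leq N^{-k}$.
\end{lem}

\begin{prf}
Suppose that the conclusion fails for all large $N$. We first show that polynomial-size circuits separate $\Pi_0$ from $\Pi_1$. At a length where either set is empty, a constant circuit does so. Otherwise, consider the game in which one player chooses a pair $(z_0,z_1)\in\Pi_0\times\Pi_1$ of strings of length $N$, the other chooses a circuit $D$ of size at most $N^k$, and the payoff is $D(z_1)-D(z_0)$. Its value exceeds $N^{-k}$, since otherwise the marginals of an optimal distribution on pairs would satisfy the lemma.

By the minimax theorem, some distribution on circuits has an acceptance probability $p(z)$ with $p(z_1)-p(z_0)>N^{-k}$ for every such pair. By Hoeffding's inequality and a union bound, the average of some $O(N^{2k+1})$ circuits is within $N^{-k}/3$ of $p$ on all of $\{0,1\}^N$. Comparing this average with a threshold separates the two sets.

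Now let $\varphi$ be satisfiable. Apply the separator to the pair obtained by setting the first variable to $0$ and to $1$, and follow its answer. If only one restriction is satisfiable, the separator selects it; if both are, either answer will do. Repeating this produces a satisfying assignment, which can be checked. Hence SAT has polynomial-size circuits, a contradiction. \qed
\end{prf}

\section{The concept classes}
\label{sec:class}

A concept in $C_d$ will consist of $d$ thresholds, each with respect to a comparison that is easy to compute but need not be transitive. Each example contains a key that restricts which examples exist. For some keys the restriction is severe and there are non-trivial thresholds. For others there is no restriction, and an efficient algorithm will be unable to tell the two kinds apart. Thresholds under a concealed order were used by Bun and Zhandry \cite{bz} to study private learning, and our two kinds of key are a form of equivocal commitment (see \cite{dio}).

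\subsection{Construction}

Fix $d\geq1$. For an integer $N$, called the \emph{scale}, let $G=\F_2^N\times\F_2$ and define $\beta:G\times G\to\F_2$ by
\[
\beta\big((u,\gamma),(u',\gamma')\big)=\langle u,u'\rangle+\gamma+\gamma'.
\]
This map is symmetric, and $\beta(a,\cdot)$ takes each value on exactly half of $G$, for every $a$.

A \emph{header} is a pair $(g,i)\in[d]\times[N]$, and $g$ is its \emph{group}. A \emph{row} is an element $a=(a_1,\dots,a_N)$ of $G^N$, so it has
\[
L=N(N+1)
\]
bits. An \emph{item} is a triple $(g,i,a)$ consisting of a header and a row. For items of the same scale and group, define
\[
(g,i,a)\preceq(g,j,a')\quad\Longleftrightarrow\quad i=j\ \text{ or }\ \beta(a_j,a'_i)=\mathbf 1[i<j].
\]
Any two such items are related in at least one direction, and in exactly one if $i\neq j$. Items of different scales or groups are unrelated.

A \emph{position} is a header together with an index in $[L]$, so there are $dNL$ positions. A \emph{key} $K$ of scale $N$ lists two strings $z_{p,0},z_{p,1}\in\{0,1\}^N$ for every position $p$. A \emph{point} consists of a key $K$, an item $(g,i,a)$ of the same scale, and a certificate. For each position $p=(g,i,t)$ belonging to its header, the certificate gives a selector $s_p\in\{0,1\}$ and a string that opens $z_{p,s_p}$ to the $t$-th bit of $a$.

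Points of scale $N$ are encoded as strings of a common length $\Theta(dN^4)$, and points can be recognised in polynomial time. For points $x$ and $y$, write $x\preceq y$ if they have the same key and their items are so related.

\begin{definition}
For a key $K$ and a set $U$ of headers, let $c_{K,U}$ be the set of points with key $K$ and header in $U$. The class $C_d$ consists of those sets $c_{K,U}$ that are \emph{upward closed}: if $x\in c_{K,U}$ and $x\preceq y$, then $y\in c_{K,U}$.
\end{definition}

These are total concepts on $X$, and membership in $c_{K,U}$ is decidable in polynomial time from $(K,U)$. Whether a given pair $(K,U)$ is upward closed is a $\mathbf{coNP}$ question, but our learner never needs to decide it.

\subsection{Upper bounds}

\begin{lem}
\label{lem:upper}
The class $C_d$ has the following properties.
\begin{enumerate}
\item[(i)] Its VC dimension is $d$, and it has a $(d,0)$-compression scheme for every $m$.
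\item[(ii)] It has a deterministic polynomial-time consistent learner with expected error at most $d/(m+1)$, and it is efficiently learnable.
\item[(iii)] It has a $(\lfloor d\log(m/d+1)\rfloor,0)$-compression scheme whose compression and reconstruction both run in polynomial time.
\end{enumerate}
\end{lem}

\begin{prf}
(i) All members of a shattered set lie in one concept, so they are points with the same key. No two are in the same group, because $x\preceq y$ rules out labelling $x$ positive and $y$ negative. Conversely, any union of whole groups is upward closed, so $d$ points with the same key and different groups are shattered.

Within one key and group, the transitive closure of $\preceq$ is a total preorder. Keep a least positive example from each group that has one, and reconstruct the smallest upward closed set containing the kept points. This set contains every positive example and lies inside the target.

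(ii) For a sample $S$, let
\[
h_S=\{y: x\preceq y\text{ for some positive example $x$ of }S\}.
\]
This hypothesis is evaluable in polynomial time, contains the positive examples, and lies inside the target. Among $m+1$ examples, at most one positive example in each group is missed by the hypothesis built from the other $m$, since any two are related. By symmetry, the expected error is at most $d/(m+1)$.

By Markov's inequality, $\lceil2d/\epsilon\rceil$ examples give error at most $\epsilon$ with probability at least $1/2$. Adding examples never increases the error, so $\lceil\log(1/\delta)\rceil$ such batches give confidence $1-\delta$.

(iii) We use the familiar greedy construction of a dominating set in a tournament (see, for example, \cite{ko}). Among $p\geq1$ positive examples in one group, some $x$ satisfies $x\preceq y$ for at least $(p-1)/2$ of the others. Keep $x$, remove it and all those $y$, and repeat. Each step at least halves $p+1$. If group $g$ has $p_g$ positive examples, we keep at most $\sum_g\log(p_g+1)\leq d\log(m/d+1)$ examples in all. For the kept subsequence $S'$, the hypothesis $h_{S'}$ is consistent with $S$. \qed
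\end{prf}

\section{Accuracy against storage}
\label{sec:tradeoff}

In Lemma \ref{lem:upper}(iii), each further example kept per group halves the error. We now show that no efficient method does better. Throughout this section, the storage of a $(\kappa,b)$-learner at scale $N$ is measured by
\begin{equation}
\label{eq:rho}
\rho=\frac{\kappa}{d}+\frac{b}{dL},
\end{equation}
the number of rows per group that its record can hold.

\subsection{Learning from items}

We first remove the keys and certificates, and allow unlimited computation. The following lemma says that a test can respond to a comparison with an element $a_i$ only if the test determines $a_i$ up to a short list. It is in the spirit of the use of inner products to obtain juntas in communication complexity \cite{glmwz}.

\begin{lem}
\label{lem:list}
Let $J$ be a set of size at most $m$ and let $f:G^J\to[0,1]$. There are sets $\Lambda_i\subseteq\F_2^N$ for $i\in J$, each of size at most $4^{m+2}$, with the following property. Given any elements $a_i=(u_i,\gamma_i)\in G$ for $i\in J$, let $I=\{i:u_i\in\Lambda_i\}$, and for $\omega\in\F_2^J$ let
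\[
F(\omega)=\E\big[f(y)\bigm|\beta(a_i,y_i)=\omega_i\text{ for all }i\in J\big],
\]
where $y$ is uniform on $G^J$. Then $|F(\omega)-F(\omega')|\leq1/2$ whenever $\omega$ and $\omega'$ agree on $I$.
\end{lem}

\begin{prf}
Index the Fourier characters of $G^J$ by the elements of $G^J$, and call $\chi$ \emph{large} if $|\hat f(\chi)|\geq2^{-m-2}$. By Parseval's identity there are at most $4^{m+2}$ large characters. Let $\Lambda_i$ be the set of $u$ such that $(u,1)$ is the $i$-th component of a large character.

The conditioning event has probability $2^{-|J|}$. Expanding its indicator gives
\[
F(\omega)=\sum_{Q\subseteq J}(-1)^{\sum_{i\in Q}(\omega_i+\gamma_i)}\hat f(\chi_Q),
\]
where $\chi_Q$ has $i$-th component $(u_i,1)$ for $i\in Q$ and zero otherwise. The terms with $Q\subseteq I$ are the same for $\omega$ and $\omega'$. If $Q\not\subseteq I$, then $\chi_Q$ is not large. The difference is therefore at most $2\cdot2^m\cdot2^{-m-2}=1/2$. \qed
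\end{prf}

\begin{definition}[Random table]
\label{def:table}
Label each header of scale $N$ positive or negative, independently and uniformly. Then choose entries $a^g_{ij}\in G$, for $g\in[d]$ and $i,j\in[N]$, uniformly subject to
\[
\beta(a^g_{ij},a^g_{ji})=\mathbf 1[i<j]\qquad\text{whenever $(g,i)$ is negative and $(g,j)$ is positive.}
\]
Give the header $(g,i)$ the row $(a^g_{i1},\dots,a^g_{iN})$. The resulting $dN$ labelled items form a \emph{random table}.
\end{definition}

In a random table, no positive item $x$ and negative item $y$ satisfy $x\preceq y$. Comparisons between different items with the same label and group are fair coin flips.

\begin{lem}
\label{lem:items}
Let $N\geq30m^2$, and let $(A,R)$ be any $(\kappa,b)$-learner on items with $\rho\leq m$. Draw a random table, and then draw $m$ training examples and one test example independently and uniformly from it. The learner misclassifies the test example with probability at least $2^{-\rho}/6$.
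\end{lem}

\begin{prf}
We may fix the learner's random bits. Condition on the sequence of training headers, on their labels, and on all entries $a^g_{ij}$ for which both $(g,i)$ and $(g,j)$ are training headers. Call the other headers \emph{unseen}. We prove the bound under this conditioning.

What remains random in the training sample are the entries $a^g_{ij}$ with $(g,i)$ a training header and $(g,j)$ unseen. We call these the \emph{outward entries}; there are at most $mN$. Since $\beta(a,\cdot)$ is balanced for every $a$, they are independent and uniform, and they are independent of the labels of the unseen headers.

A record is determined by a subset of the $m$ sample positions, at most $\kappa$ rows, and a string of at most $b$ bits. The learner's hypothesis thus belongs to a family $H$ that does not depend on the outward entries and satisfies
\begin{equation}
\label{eq:family}
\log|H|\leq m+\kappa L+b+1=\rho dL+m+1.
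\end{equation}

\emph{Step 1: the error at one unseen header.}
Fix $h\in H$ and an unseen header $v=(g,j)$. Let $J$ be the set of $i$ such that $(g,i)$ is a training header. For $y\in G^J$, let $f(y)$ be the probability that $h$ accepts an item with header $v$ whose row equals $y$ on $J$ and is uniform elsewhere. Apply Lemma \ref{lem:list} to $f$. The resulting lists depend on $h$ and $v$, but not on the outward entries. Say that $h$ \emph{hits} the outward entry $a^g_{ij}=(u,\gamma)$ if $u\in\Lambda_i$. Let $I$ be the set of $i\in J$ for which this happens, and put $t_v(h)=|I|$.

Now fix the outward entries as well. The label of $v$ is still uniform. Put $\omega_i=\beta(a^g_{ij},a^g_{ji})$ for $i\in J$, and let $\omega_i^*$ be the value that Definition \ref{def:table} prescribes for $\omega_i$ when $v$ and $(g,i)$ have opposite labels. Given either label of $v$, the bits $\omega_i$ are independent, and each is either uniform or equal to $\omega^*_i$. Under either label, therefore, $\omega$ agrees with $\omega^*$ on $I$ with probability at least $2^{-|I|}$.

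Given the label and $\omega$, the row of $v$ is uniform subject to the equations $\beta(a^g_{ij},a^g_{ji})=\omega_i$ for $i\in J$. So $h$ accepts it with probability $F(\omega)$. Let $F_{\max}$ and $F_{\min}$ be the extreme values of $F$ over the patterns that agree with $\omega^*$ on $I$. By Lemma \ref{lem:list}, the probability that $h$ misclassifies the item with header $v$ is at least
\begin{equation}
\label{eq:column}
\tfrac12\,2^{-|I|}(1-F_{\max})+\tfrac12\,2^{-|I|}F_{\min}\ \geq\ \tfrac14\,2^{-t_v(h)}.
\end{equation}
This holds for every $h\in H$ and every value of the outward entries. In particular, it holds for the hypothesis that the learner chooses after seeing them.

\emph{Step 2: the total number of hits.}
Let $t(h)=\sum_v t_v(h)$, summed over unseen headers, and let $t^*=\max_{h\in H}t(h)$. Put $N'=N-2m-4$. A fixed $h$ hits the outward entries independently, each with probability at most $2^{-N'}$. Hence $\E\,2^{N't(h)}\leq2^{mN}$. By Jensen's inequality,
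\[
2^{N'\E t^*}\leq\sum_{h\in H}\E\,2^{N't(h)}\leq|H|\,2^{mN}.
\]
With \eqref{eq:family}, this gives $\E t^*\leq(\rho dL+2mN)/N'$.

\emph{Step 3: averaging.}
There are at least $dN-m\geq\frac{29}{30}dN$ unseen headers. Average \eqref{eq:column} over the test header and then over the outward entries, using convexity each time. The probability of a mistake is at least
\[
\frac{29}{120}\,2^{-\E t^*/(dN-m)}.
\]
Since $N\geq30m^2$, we have $2mN/(dL)\leq1/15$ and
\[
N'(dN-m)\geq dL\Big(1-\frac{2m+5}{N+1}\Big)\Big(1-\frac mN\Big)\geq dL\Big(1-\frac{4}{15m}\Big).
\]
Using $\rho\leq m$, we obtain
\[
\frac{\E t^*}{dN-m}\leq\Big(\rho+\frac1{15}\Big)\Big(1+\frac4{11m}\Big)\leq\rho+\frac12.
\]
The lemma follows because $29/(120\sqrt2)>1/6$. \qed
\end{prf}

\subsection{Learning from points}

We now transfer Lemma \ref{lem:items} to the class $C_d$. This is the only step of the lower bound that uses efficiency.

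\begin{thm}
\label{thm:tradeoff}
Assume $\NP\not\subseteq\Ppoly$ and fix $d$. For each large $N$, let $(A_N,R_N)$ be a $(\kappa,b)$-learner that takes $m\leq\sqrt{N/30}$ labelled points of scale $N$ and is computed by randomised circuits of size polynomial in $N$. The parameters $m$, $\kappa$ and $b$ may depend on $N$. Then, for infinitely many $N$, there are a concept $c_{K,U}\in C_d$ of scale $N$ and a distribution on points with key $K$ for which the expected error is at least
\[
\frac16\,2^{-\kappa/d-b/(dL)}-\frac1N.
\]
\end{thm}

\begin{prf}
A learner can ignore examples, so assume $m=\lfloor\sqrt{N/30}\rfloor$. Choose $k$ so that, for large $N$, we have $dNL\cdot N^{-k}\leq1/N$ and the map $(S,x)\mapsto R_N(A_N(S),x)$ has circuits of size at most $N^k$. Take a large $N$ and distributions $Z_0,Z_1$ from Lemma \ref{lem:hard}. Fix one opening of each string in their supports.

Consider two experiments. Both begin by drawing a random table. Let $U$ be its set of positive headers and $\tau_p$ its bit at position $p$. Independently for each $p$, choose a uniform selector $s_p$ and draw
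\[
z_{p,s_p}\sim Z_{\tau_p},\qquad
z_{p,1-s_p}\sim
\begin{cases}
Z_{\tau_p}&\text{in the \emph{pinned} experiment},\\
Z_{1-\tau_p}&\text{in the \emph{free} experiment}.
\end{cases}
\]
These strings form a key $K$. Turn each item of the table into a point with key $K$, using the selectors $s_p$ and the fixed openings of the strings $z_{p,s_p}$. Draw $m$ training examples and a test example uniformly from these $dN$ points, with the labels of the table, and run the learner. Let $e_{\mathrm{pin}}$ and $e_{\mathrm{free}}$ be its probabilities of a mistake.

\emph{The pinned experiment is an instance of learning $C_d$.}
Both strings at position $p$ lie in $\Pi_{\tau_p}$, so neither can be opened to $1-\tau_p$. Every point with key $K$ therefore carries the row that the table assigns to its header. By Definition \ref{def:table}, the set $c_{K,U}$ is upward closed. Thus $e_{\mathrm{pin}}$ is an average of the learner's expected errors over targets and distributions of the required form. It suffices to prove $e_{\mathrm{pin}}\geq2^{-\rho}/6-1/N$. If $\rho>m$, the right-hand side is negative for large $N$, so assume $\rho\leq m$.

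\emph{In the free experiment, points reveal only their items.}
Put $r_p=s_p\oplus\tau_p$. Then $r_p$ is uniform, and $z_{p,r_p\oplus\tau}$ is drawn from $Z_\tau$ for each bit $\tau$. Hence the pair $(K,r)$ is independent of the table. Fix this pair. Any item can now be turned into a point by a fixed rule: certify the bit $\tau$ at position $p$ with the selector $r_p\oplus\tau$ and the fixed opening. The points in the experiment are obtained by this rule. Composing $A_N$ and $R_N$ with it gives a $(\kappa,b)$-learner on items. Lemma \ref{lem:items} now gives $e_{\mathrm{free}}\geq2^{-\rho}/6$.

\emph{The experiments are indistinguishable.}
They differ only in the $dNL$ strings $z_{p,1-s_p}$, none of which is ever opened. Change these strings from one distribution to the other, one at a time. At each step, fix all other random choices, including the table, the selectors, the sampled headers and the learner's random bits. The other strings and their openings become constants. Whether the learner errs is then computed from the one remaining string by a circuit of size at most $N^k$. By Lemma \ref{lem:hard}, each step changes the probability of a mistake by at most $N^{-k}$. Hence $e_{\mathrm{pin}}\geq e_{\mathrm{free}}-1/N$, which completes the proof. \qed
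\end{prf}

Some limit on $m$ is needed in Theorem \ref{thm:tradeoff}, since with $O(dN/\epsilon)$ examples a learner can simply tabulate the positive headers. For large $N$, the limit is met by every learner whose sample size does not depend on the precision.

\section{Optimality of boosting}
\label{sec:consequences}

\subsection{The number of retained examples}

\begin{thm}
\label{thm:compression}
Assume $\NP\not\subseteq\Ppoly$. If the $m$-samples of $C_d$ have a $(\kappa,b)$-compression scheme with efficient reconstruction, and $1\leq\kappa\leq m/2$, then
\begin{equation}
\label{eq:main}
2^{-\kappa/d}\leq\frac{12}{m}\Big(\kappa\ln\frac{em}{\kappa}+b+2\Big).
\end{equation}
Consequently, for schemes with efficient reconstruction:
\begin{enumerate}
\item[(i)] for fixed $d$, the least possible size is $(1+o(1))\,d\log m$;
\item[(ii)] for fixed $d$ and $0\leq\alpha<1$, if $b\leq m^\alpha$ then $\kappa\geq(1-\alpha-o(1))\,d\log m$;
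\item[(iii)] for all $d$ and all $m\geq2^{24}d$, the least possible size lies between $\frac16d\log(m/d)$ and $d\log(m/d+1)$.
\end{enumerate}
\end{thm}

\begin{prf}
Fix $d$, $m$, $\kappa$, $b$ and the reconstruction map $R$. Let $A$ try all $(\kappa,b)$-records of its input and return the first whose reconstruction is consistent, or the empty record if there is none. The number of records does not depend on $N$. So on points of scale $N$, the learner $(A,R)$ has circuits of size polynomial in $N$. By Theorem \ref{thm:tradeoff} and Lemma \ref{lem:lw}, for infinitely many $N$,
\[
\frac16\,2^{-\kappa/d-b/(dL)}-\frac1N\leq\frac2m\Big(\kappa\ln\frac{em}{\kappa}+b+2\Big).
\]
Letting $N\to\infty$ gives \eqref{eq:main}.

The upper bounds in (i) and (iii) are Lemma \ref{lem:upper}(iii). For the lower bounds, note that a $(\kappa,b)$-scheme remains one when $\kappa$ or $b$ is increased. In (i) and (ii) we may thus assume $1\leq\kappa\leq d\log m$, and \eqref{eq:main} becomes
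\[
\kappa\geq d\log\frac{m}{O(d\log^2m+b)}.
\]
This proves (ii). It also proves (i), where we may assume $b\leq d\log m$.

For (iii), let $\sigma=\max\{\kappa+b,d\}$. If $\sigma>m/2$, the bound is immediate. Otherwise, apply \eqref{eq:main} with both parameters equal to $\sigma$. Writing $x=\sigma/d$ and $y=\sigma/m$, we get
\[
2^{-x}\leq12y\big(\ln(1/y)+4\big)\leq48\sqrt y.
\]
Hence $m/d\leq48^2x4^x\leq2^{12}8^x$. Since $m/d\geq2^{24}$, this gives $x\geq\frac16\log(m/d)>1$. In particular $\sigma=\kappa+b$, and (iii) follows. \qed
\end{prf}

\subsection{The length of the hypothesis}

We next let the learner encode its hypothesis in any way it chooses, as in the length-based form of Occam's razor \cite{behw87}.

\begin{thm}
\label{thm:length}
Fix $d$ and $0<\epsilon<1$. Consider learners for $C_d$ that use a fixed number of examples and have expected error at most $\epsilon$ for every target and distribution. Let $b(N)$ be the greatest length of a hypothesis that such a learner outputs for a target of scale $N$.
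\begin{enumerate}
\item[(i)] With unlimited training time, $b(N)=dN+O(\log(N/\epsilon))$ is achievable.
\item[(ii)] In polynomial time, $b(N)\leq dL\,(\log(1/\epsilon)+2)$ is achievable for all large $N$.
\item[(iii)] If $\NP\not\subseteq\Ppoly$, then every polynomial-time learner, with any polynomial-time evaluator, has $b(N)\geq dL\,(\log(1/\epsilon)-3)$ for infinitely many $N$.
\end{enumerate}
\end{thm}

\begin{prf}
In (i) and (ii), a sample with no positive example yields the empty hypothesis. Otherwise the learner knows the target's key $K$, and stores a fingerprint in its place. The fingerprint consists of $N$, a prime chosen uniformly from the first $\lceil4|K|/\epsilon\rceil$ primes, and the residue of $K$ modulo that prime. It takes $O(\log(N/\epsilon))$ bits. Any other key matches it with probability at most $\epsilon/4$, so the substitution adds at most $\epsilon/4$ to the expected error.

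For (i), find a consistent $c_{K,U}\in C_d$ by exhaustive search, and store $U$ with the fingerprint. Since $C_d$ has VC dimension $d$, a sample size depending only on $d$ and $\epsilon$ suffices \cite{behw89}.

For (ii), stop the greedy procedure of Lemma \ref{lem:upper}(iii) after $r=\lceil\log(1/\epsilon)\rceil+1$ steps in each group. The resulting hypothesis errs on at most a fraction $2^{-r}\leq\epsilon/2$ of the sample. There are at most $(m+1)^{dr}$ choices of retained positions. By Hoeffding's inequality and a union bound, the expected error is at most $3\epsilon/4$ once $m$ is large in terms of $d$ and $\epsilon$. Comparisons depend only on items, so we store the retained items and the fingerprint. For fixed $d$ and $\epsilon$ this takes $drL+O(\log N)$ bits, and $r<\log(1/\epsilon)+2$.

For (iii), truncate the learner's output to $b(N)$ bits on all inputs of scale $N$. Together with its evaluator, it is then a $(0,b(N))$-learner, and its behaviour on targets of scale $N$ is unchanged. Theorem \ref{thm:tradeoff} gives $2^{-b(N)/(dL)}\leq6(\epsilon+1/N)\leq8\epsilon$ for infinitely many $N$. \qed
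\end{prf}

\subsection{Necessity of the assumption}

Finally, we show that the logarithm disappears if our assumption fails. The first implication below adapts the forbidden-pattern method of Sterkenburg \cite{sterkenburg} and Delle Rose et al.\ \cite{dkrs} to the polynomial hierarchy. The second is the argument of Moran and Yehudayoff \cite{my}.

\begin{thm}
\label{thm:equivalence}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\NP\subseteq\Ppoly$.
\item[(b)] Every efficiently learnable class has a non-uniform Occam algorithm.
\item[(c)] Every efficiently learnable class has an efficient compression scheme whose size is bounded independently of $m$.
\item[(d)] For infinitely many $m$, the $m$-samples of $C_1$ have a compression scheme with efficient reconstruction and size at most $0.99\log m$.
\end{enumerate}
If $\mathbf P=\NP$, then (b) and (c) hold with polynomial-time algorithms in place of circuits.
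\end{thm}

\begin{prf}
(a)$\Rightarrow$(b). Let $A$ learn $C$ in polynomial time with expected error at most $1/10$ from $m_0$ examples. Fix a power of two $t\geq2m_0$. For a sequence $T$ of $t$ distinct strings with arbitrary labels, let $\mathrm{err}(T)$ be the expected error of $A$ under the uniform distribution on $T$. If $T$ is labelled by a concept in $C$, then $\mathrm{err}(T)\leq1/10$. On the other hand, the test string is absent from the training sample with probability at least $1/2$. Averaging over labellings shows that any $t$ distinct strings have a labelling with $\mathrm{err}(T)\geq1/4$.

The quantity $\mathrm{err}(T)$ is the acceptance probability of a randomised polynomial-time algorithm. By amplification and Lautemann's argument \cite{lautemann}, some language $B\in\Sigma_2^p$ contains every $T$ with $\mathrm{err}(T)\geq1/4$ and no $T$ with $\mathrm{err}(T)\leq1/10$. Call a set $h\subseteq\{0,1\}^{\leq\ell}$ \emph{$\ell$-admissible} if no sequence of $t$ distinct strings of length at most $\ell$, labelled by $h$, belongs to $B$. Let $H$ consist of the sets that are $\ell$-admissible for some $\ell$.

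The VC dimension of $H$ is at most $t$. Indeed, given $t+1$ strings, label a longest one positive and give the others a labelling in $B$. An $\ell$-admissible set containing the longest string has $\ell$ at least the length of every other string, so it cannot realise this labelling.

For $c\in C$, the set $c\cap\{0,1\}^{\leq\ell}$ is $\ell$-admissible. It also has a circuit of size at most $p(\ell)$, for a polynomial $p$ that does not depend on $c$. To see this, note that for every distribution on $\{0,1\}^{\leq\ell}$, some output of $A$ of polynomial length has error at most $1/10$. By the minimax theorem, some distribution on these outputs is correct at each string with probability at least $9/10$. A majority of $O(\ell)$ of them is then correct at all strings of length at most $\ell$.

Given a sample whose longest example has length $\ell$, output the first circuit of size at most $p(\ell)$ that defines a consistent $\ell$-admissible set. The hypothesis rejects longer strings. This circuit exists, and prefix search finds it in polynomial time with a $\Sigma_3^p$ oracle. Under (a) the whole polynomial hierarchy has polynomial-size circuits, so we have a non-uniform Occam algorithm with $\alpha=0$. If $\mathbf P=\NP$, it runs in polynomial time.

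(b)$\Rightarrow$(c). Let $O$ be the Occam algorithm and $H_t$ its set of outputs on $t$-samples. The VC dimension of $H_t$ is $o(t)$, so we can fix a $t$ for which Lemma \ref{lem:net} applies to $H_t$. Let $S$ be a sample of a concept in $C$. For every distribution on $S$, some sequence of $t$ examples from $S$ makes $O$ output a hypothesis of error at most $1/3$. By the minimax theorem, some distribution on these hypotheses is correct on each example of $S$ with probability at least $2/3$.

By Lemma \ref{lem:dual}, a majority of $q$ of them is consistent with $S$, where $q$ does not depend on $S$. Keep the at most $qt$ examples involved, with a bounded string that specifies the $q$ sequences. Reconstruction runs $O$ on each sequence and takes the majority. Compression searches the at most $m^{qt}$ choices of sequences. Both steps have polynomial cost, and both are uniform if $O$ is.

(c)$\Rightarrow$(d) holds because $C_1$ is efficiently learnable, by Lemma \ref{lem:upper}(ii).

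(d)$\Rightarrow$(a) is the contrapositive of Theorem \ref{thm:compression}(i) with $d=1$. \qed
\end{prf}

Statement (b) concerns arbitrary efficient learners. Its failure does not conflict with the converse studied in \cite{bp,ke}, which starts from a proper learner for a class closed under exception lists.

\section{Conclusion}
\label{sec:conclusion}

We have determined how many examples an efficiently learnable class can force an efficient compression scheme to keep. If $\NP\subseteq\Ppoly$, a bounded number always suffices. Otherwise, a class that is learnable to constant accuracy from $O(d)$ examples can require $(1-o(1))\,d\log m$ of them, which is the order that boosting provides. In that case the complexity of an efficiently found hypothesis must grow with its accuracy, whether we count examples or bits, although the target is only a union of $d$ thresholds.

Two questions remain. For uniform algorithms, our results do not cover the case in which $\mathbf P\neq\NP$ but $\NP\subseteq\Ppoly$. Also, the classes $C_d$ were designed for the lower bound, and it would be interesting to find the same behaviour in a geometric or algebraic class of independent interest.

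\appendix

\section{Partial concepts and multiclass learning}

Without keys, our argument needs no complexity assumption. A \emph{partial concept} labels only part of the domain, and its samples are drawn from that part \cite{ahhm}. A set is shattered if each of its binary labellings is a sample of some partial concept in the class. The following theorem sharpens the bound $(\log m)^{1-o(1)}$ of \cite{ahhm} and extends it to every dimension.

\begin{thm}
\label{thm:partial}
For every $d$ there is a partial concept class of VC dimension $d$ whose smallest compression scheme for $m$-samples, with no restriction on computation, has size $(1+o(1))\,d\log m$. For $m\geq2^{24}d$ this size is $\Theta(d\log(m/d))$, with absolute constants.
\end{thm}

\begin{prf}
Take the items of all scales as the domain. A partial concept is a labelled set of items of one scale in which no positive $x$ and negative $y$ satisfy $x\preceq y$. A set of one scale is shattered exactly when its items lie in different groups, so the VC dimension is $d$. The greedy scheme of Lemma \ref{lem:upper}(iii) gives the upper bounds.

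Every random table is a partial concept of this class. Lemmas \ref{lem:lw} and \ref{lem:items}, with $N\to\infty$, therefore give \eqref{eq:main} for every scheme with $1\leq\kappa\leq m/2$. The lower bounds follow as in Theorem \ref{thm:compression}. \qed
\end{prf}

Following Pabbaraju \cite{pabbaraju}, complete each partial concept with a new label used by no other concept. The resulting multiclass class has Daniely--Shalev-Shwartz dimension $d$, and any compression scheme for it yields one of the same size for the partial class. The lower bounds of Theorem \ref{thm:partial} therefore hold for multiclass compression as well.

\end{document}
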